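\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\erf}{erf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Freezing Jacobi ensembles of growing dimension]
{Sharp central limit theorems for freezing Jacobi ensembles of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

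\begin{document}

\begin{abstract}
Consider the $N$-dimensional $\beta$-Jacobi ensemble in trigonometric coordinates with
multiplicities $\kappa\cdot(a,b,1)$, where $a\ge0$ and $b\ge b_0>0$. Hermann and Voit proved
that, for fixed $N,a,b$ and $\kappa\to\infty$, its fluctuations around the zeros of a Jacobi
polynomial are asymptotically normal. We show that the total variation error of this
approximation is
$$\erf\sqrt{\frac{10-\pi^2}{12}\cdot\frac N\kappa}+o(1)\qquad(\kappa\to\infty),$$
uniformly in $N,a,b$. Thus the error vanishes exactly when $N=o(\kappa)$. Moreover, for
$\kappa\ge\kappa_0(b_0)$ and all $N$, every $d$-dimensional linear image of the ordered vector,
centered at its mean, has Fisher information at most $C(b_0)\,d/\kappa$ relative to the
corresponding image of their normal distribution. The order $d/\kappa$ is optimal.
\end{abstract}

\maketitle

\section{Introduction}

This paper extends the freezing central limit theorem (CLT) for $\beta$-Jacobi ensembles from a
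fixed dimension $N$ to dimensions which grow at an arbitrary speed. The eigenvalues
$x_1,\ldots,x_N\in[-1,1]$ of these ensembles have a joint density proportional to
\begin{equation}\label{alg}
\prod_{i<j}|x_j-x_i|^{k_3}\prod_{j=1}^N(1-x_j)^{\frac{k_1+k_2-1}2}(1+x_j)^{\frac{k_2-1}2}.
\end{equation}
We take $(k_1,k_2,k_3)=\kappa\cdot(a,b,1)$ with $a\ge0$, $b>0$, and we let $X$ be the vector of the
angles $\frac12\arccos x_j$ in increasing order. The main theorem of Hermann and Voit \cite{HV1}
says that, for fixed $N,a,b$ and $\kappa\to\infty$, the vector $Z=\sqrt\kappa(X-\theta)$ tends in
distribution to a Gaussian vector $G\sim N(0,S^{-1})$. Here $\theta$ and $S$ are explicit in terms of
the zeros of a Jacobi polynomial.

For Hermite and Laguerre ensembles such CLTs go back to Dumitriu and Edelman \cite{DE}, and a
multilevel Jacobi version is sketched in \cite{BG}. Further freezing limits for fixed $N$ are
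derived in \cite{NTT, NTW, AV}. The covariance matrices are computed in \cite{AHV}, and their edge
limits for $N\to\infty$ are found in \cite{AHV, GK, HV2}. In these edge limits one lets
$\kappa\to\infty$ first and $N\to\infty$ afterwards. Dette and Nagel \cite{DN} allow all parameters
to vary with $N$ and bound the maximal distance between eigenvalues and zeros. At fixed temperature
there are CLTs for $N\to\infty$ for counting functions \cite{Ki}, and quantitative CLTs for smooth
linear statistics of $\beta$-ensembles \cite{LLW, AHMP}. General error bounds for the Laplace method
are given in \cite{KGB, Ka}. In our notation they have the order $N/\sqrt\kappa$, with factors that
depend on the model.

We determine how far the CLT of \cite{HV1} reaches. Assume only that $b\ge b_0>0$. For the whole
vector we prove that
\begin{equation}\label{intro1}
\dtv(Z,G)=\erf\sqrt{\frac{10-\pi^2}{12}\cdot\frac N\kappa}+o(1)\qquad(\kappa\to\infty)
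\end{equation}
uniformly in $N,a,b$; see Theorem \ref{profile}. If $\kappa\to\infty$ and $N/\kappa\to\infty$, then
$Z$ even becomes singular to all normal distributions. Nevertheless, the CLT survives for
arbitrary $N$ in all images of dimension $o(\kappa)$, provided that we center at the mean: for
$\kappa\ge\kappa_0(b_0)$ and every matrix $L$ of rank $d$,
\begin{equation}\label{intro2}
\dtv\bigl(L(Z-\E Z),LG\bigr)\le C(b_0)\sqrt{d/\kappa}.
\end{equation}
This follows from a bound of optimal order for the relative Fisher information; see Theorems
\ref{fisher} and \ref{optimal}. It applies, for instance, to any $d$ particles or any $d$ gaps, in the
bulk or at the edges.

Several of our tools are well known. We use the Brascamp--Lieb inequality \cite{BL}; for convexity
arguments of this kind for log-gases and Riesz gases see \cite{BEY, Bo}. The Fisher information is
used to control Laplace approximations in \cite{KGB}, and the cubic Taylor term is identified as
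their leading error in \cite{Ka}. An error function profile caused by a cubic term also occurs in
the transition from Wishart matrices to the GOE \cite{RR}. The main additional ingredient here is
that each mean gap agrees with the corresponding gap of $\theta$ up to a relative error
$O(1/\kappa)$, uniformly in $N,a,b$. We obtain this from a maximum principle and a positive
temperature version of a sum rule of the type collected in \cite{ABCOP}.

We keep the parameters of \cite{HV1}. So the inverse temperature is called $\kappa$, while
$\alpha,\beta$ are the indices of the Jacobi polynomials.

Section 2 contains the precise statements and their consequences for Hermite and Laguerre
ensembles. The proofs are given in Section 3.

\section{Central limit theorems in growing dimension}

Fix $b_0\in\,]0,1]$. Throughout, let $a\ge0$, $b\ge b_0$, and put $p:=a+b$, $q:=b$. The letters
$c,C,\kappa_0$ denote positive constants which depend only on $b_0$ and may change from line to line.
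The same convention applies to $O(\cdot)$ and $\asymp$. The vector $X$ takes its values in the alcove
$$A:=\{t\in\R^N\mid 0<t_1<\ldots<t_N<\pi/2\}.$$
By \eqref{alg}, its density is proportional to $e^{-\kappa V}$ with
$$V(t):=-\sum_{i<j}\log\bigl(\sin(t_j-t_i)\sin(t_j+t_i)\bigr)
-\sum_{j=1}^N\bigl(p\log\sin t_j+q\log\cos t_j\bigr).$$
The function $V$ is strictly convex and has a unique minimizer $\theta\in A$. By a theorem of
Stieltjes (Theorem 6.7.1 of \cite{S}), the numbers $\cos2\theta_j$ are the zeros of
$P_N^{(\alpha,\beta)}$ with $\alpha=p-1$, $\beta=q-1$. Let
$$\Gamma_j(t):=\sum_{l\ne j}\bigl(\csc^2(t_j-t_l)+\csc^2(t_j+t_l)\bigr),\qquad
\Omega(s):=p\csc^2s+q\sec^2s.$$
Then the Hessian $S:=V''(\theta)$ has the entries
$$S_{jj}=\Gamma_j(\theta)+\Omega(\theta_j),\qquad
S_{ij}=\csc^2(\theta_i+\theta_j)-\csc^2(\theta_i-\theta_j)\quad(i\ne j).$$
We write
$$Z:=\sqrt\kappa\,(X-\theta),\qquad G\sim N(0,S^{-1}),\qquad \|v\|_S^2:=\langle v,Sv\rangle.$$
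Up to the reversed order of the coordinates, our starting point reads as follows.

\begin{theorem}[Theorem 2.5 of \cite{HV1}]\label{HV}
For fixed $N,a,b$ and $\kappa\to\infty$, $Z$ tends to $G$ in distribution. The eigenvalues of $S$ are
$2k(2N+\alpha+\beta+1-k)$, $k=1,\ldots,N$.
\end{theorem}

For an $\R^d$-valued random variable $Y$ with density $f$, let
$$\cI(Y):=\E|\nabla\log f(Y)+Y|^2$$
be the Fisher information and $H(Y)$ the entropy, both relative to $N(0,I_d)$. We use the distance
$\dtv(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The inequality of Pinsker and the Gaussian logarithmic
Sobolev inequality (see \cite{BGL}) state that
\begin{equation}\label{lsi}
4\,\dtv(Y,N(0,I_d))^2\le2H(Y)\le\cI(Y).
\end{equation}
Our first main result imposes no condition on $N$.

\begin{theorem}\label{fisher}
Let $N\ge1$, $a\ge0$, $b\ge b_0$ and $\kappa\ge\kappa_0$. Then for all $1\le d\le N$ and all
$L\in\R^{d\times N}$ with $LS^{-1}L^T=I_d$,
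$$\cI\bigl(L(Z-\E Z)\bigr)\le C\,\frac d\kappa.$$
For the whole vector no recentering is needed: $\cI(S^{1/2}Z)\le CN/\kappa$.
\end{theorem}

The condition on $L$ is only a normalization. Hence \eqref{lsi} gives \eqref{intro2} and
$\dtv(Z,G)\le C\sqrt{N/\kappa}$. Our second main result determines the latter distance
asymptotically. Recall that $\erf y=\frac2{\sqrt\pi}\int_0^ye^{-s^2}ds$.

\begin{theorem}\label{profile}
We have
$$\lim_{\kappa\to\infty}\ \sup_{N\ge1,\ a\ge0,\ b\ge b_0}\
\Biggl|\dtv(Z,G)-\erf\sqrt{\frac{10-\pi^2}{12}\cdot\frac N\kappa}\Biggr|=0.$$
In particular, if $\kappa\to\infty$ and $N$, $a\ge0$, $b\ge b_0$ depend on $\kappa$ in any way, then
$\dtv(Z,G)\to0$ if and only if $N/\kappa\to0$.
\end{theorem}

The order in Theorem \ref{fisher} cannot be improved, and other normal distributions do not help
for $N\gg\kappa$:

\begin{theorem}\label{optimal}
Let $a\ge0$ and $b\ge b_0$.
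\begin{enumerate}
\item There is $N_0=N_0(b_0)$ such that for all $N\ge N_0$, $\kappa\ge\kappa_0$ and $1\le d\le N$, some
matrix $L$ as in Theorem \ref{fisher} satisfies $\cI(L(Z-\E Z))\ge cd/\kappa$.
\item Along each sequence of such parameters with $\kappa\to\infty$ and $N/\kappa\to\infty$, we have
$\inf_{G'}\dtv(Z,G')\to1$, where $G'$ runs through all Gaussian vectors in $\R^N$.
\end{enumerate}
\end{theorem}

The proofs depend on an estimate for the gaps
$$g_0(t):=t_1,\qquad g_j(t):=t_{j+1}-t_j\quad(1\le j<N),\qquad g_N(t):=\pi/2-t_N.$$
We denote the gaps of $\theta$ by $h_j:=g_j(\theta)$.

\begin{proposition}\label{mean}
For $N\ge1$, $a\ge0$, $b\ge b_0$ and $\kappa\ge\kappa_0$,
$$\max_{0\le j\le N}\Bigl|\frac{\E g_j(X)}{h_j}-1\Bigr|\le\frac C\kappa
\qquad\text{and}\qquad\|\E Z\|_S^2\le C\,\frac N\kappa.$$
\end{proposition}

\begin{remark}
As our results are uniform in $a$ and $b$, \eqref{intro1} and \eqref{intro2} also hold for Hermite and
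Laguerre ensembles. To see this, fix $N$ and $\kappa$. For $a=0$, $b\to\infty$ use the coordinates
$y_j=2\sqrt b\,(t_j-\pi/4)$, and for fixed $b\ge b_0$, $a\to\infty$ use $y_j=\sqrt a\,(\pi/2-t_j)$. Up to
additive constants, $V$ then tends locally in $C^2$ to the strictly convex function
$$\frac{|y|^2}2-\sum_{i<j}\log|y_i-y_j|\qquad\text{or}\qquad
\frac{|y|^2}2-\sum_{i<j}\log|y_i^2-y_j^2|-b\sum_j\log y_j$$
on the respective Weyl chamber. So the minimizers and their Hessians converge. As $|\sin s|\le|s|$
and $\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$, dominated convergence shows that the densities converge
in $L^1$ and that the means converge. Since $\dtv$ is invariant under affine bijections, both
statements pass to the limit, with $\theta$ and $S$ the minimizer and the Hessian of the limit.
\end{remark}

\section{Proofs of the main results}

We proceed in seven steps. Proposition \ref{mean} is proved in Step 3, and Theorems \ref{fisher},
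\ref{optimal} and \ref{profile} are proved in Steps 4, 6 and 7. We only use that $p,q\ge b_0$. We are
thus free to apply the reflection $t_j\mapsto\pi/2-t_{N+1-j}$, which interchanges $p$ and $q$. We write
$\one_j$ for the unit vectors and $\|\cdot\|_k$ for the $L^k$-norm of a random variable. We always assume
$\kappa\ge\kappa_0$. The density then vanishes to a high order on $\partial A$, so that the integrations
by parts below have no boundary terms.

\subsection*{Step 1: Affine forms and their moments}
Let $\cR$ be the following family of functions $\ell$ on $A$ with weights $m_\ell\ge b_0$, where
$n\in\Z$:
\begin{gather*}
|t_j\pm t_i+n\pi|\quad(i<j)\quad\text{with weight }1,\\
|t_j+n\pi|\quad\text{with weight }p,\qquad|t_j+(n+\tfrac12)\pi|\quad\text{with weight }q.
\end{gather*}
It contains all gaps. Each $\ell\in\cR$ is affine and positive on the simplex $A$, and hence a linear
combination of $g_0,\ldots,g_N$ with nonnegative coefficients. Put
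$$\ell[v]:=\frac{\langle\nabla\ell,v\rangle}{\ell(\theta)}\qquad(v\in\R^N).$$
Then $\ell[v]$ is a convex combination of $g_0[v],\ldots,g_N[v]$. As
$\csc^2s=\sum_{n\in\Z}(s+n\pi)^{-2}$, we have for $\theta+v\in A$
\begin{equation}\label{V}
V(\theta+v)-V(\theta)=\sum_{\ell\in\cR}m_\ell\bigl(\ell[v]-\log(1+\ell[v])\bigr).
\end{equation}
Indeed, both sides have the same Hessian and vanish at $v=0$ together with their gradients. In
particular, $\|v\|_S^2=\sum_\ell m_\ell\,\ell[v]^2$. From now on let
$$x:=\E X,\qquad\eps_\ell:=\ell[X-\theta]=\frac{\ell(X)}{\ell(\theta)}-1,\qquad
e_\ell:=\E\eps_\ell,\qquad U:=\max_{0\le j\le N}|e_{g_j}|.$$
Notice that $|e_\ell|\le U$ for all $\ell\in\cR$.

\begin{lemma}\label{moments}
For all $\ell\in\cR$,
$$\Bigl\|\frac{\ell(X)}{\ell(x)}-1\Bigr\|_{32}+\Bigl\|\frac{\ell(x)}{\ell(X)}-1\Bigr\|_{32}
\le\frac C{\sqrt{\kappa m_\ell}}.$$
\end{lemma}

\begin{proof}
Let $n:=\kappa m_\ell$; we may assume $n\ge64$. By \eqref{V}, $e^{-\kappa V}\ell^{-n}$ is log-concave.
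Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem (see \cite{BL}). So the
density of $\ell(X)$ is $s^n$ times a log-concave function. Let $s_0$ be its mode. Then
$\zeta:=\ell(X)/s_0$ has a density $u^ne^{-nu}\rho(u)$ with $\rho$ log-concave. This density is maximal
at $1$, which is a critical point of $u^ne^{-nu}$. Hence $\rho$ is nondecreasing on $]0,1]$ and
nonincreasing on $[1,\infty[$.

Let $\gamma$ have the gamma density proportional to $u^ne^{-nu}$, and let $f(u)=|u^{\pm1}-1|^{32}$. On
each side of $1$, the functions $f$ and $\rho$ are monotone in opposite directions. Chebyshev's
association inequality gives $\E[f(\zeta)\mid\zeta>1]\le\E[f(\gamma)\mid\gamma>1]$, and the same with
``$<$''. Both $\{\gamma>1\}$ and $\{\gamma<1\}$ have probability at least $c$. Therefore
$\|\zeta^{\pm1}-1\|_{32}\le C\|\gamma^{\pm1}-1\|_{32}\le C/\sqrt n$. In particular
$\ell(x)/s_0=1+O(n^{-1/2})$, and the lemma follows.
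\end{proof}

We expand around $x$, where the linear terms have mean zero, and obtain for $\ell,\ell'\in\cR$
\begin{equation}\label{jensen}
\E\frac1{\ell(X)\ell'(X)}=\frac{1+O(1/\kappa)}{\ell(x)\ell'(x)},\qquad
\E\frac1{\ell(X)^2}=\frac{1+O(1/(\kappa m_\ell))}{\ell(x)^2}.
\end{equation}

We also need a crude bound for $U$. By \eqref{V},
\begin{equation}\label{dV}
\partial_vV(X)=\sum_\ell m_\ell\,\ell[v]\frac{\eps_\ell}{1+\eps_\ell}
=\langle v,S(X-\theta)\rangle-\sum_\ell m_\ell\,\ell[v]\frac{\eps_\ell^2}{1+\eps_\ell}.
\end{equation}
Integration by parts gives $\E\nabla V(X)=0$ and
$$\sum_\ell m_\ell\,\E\frac{\eps_\ell^2}{1+\eps_\ell}=\E\langle X-\theta,\nabla V(X)\rangle=\frac N\kappa.$$
The expectation of \eqref{dV} with $v=x-\theta$ therefore yields
\begin{equation}\label{crude}
b_0U^2\le\|x-\theta\|_S^2\le UN/\kappa,\qquad\text{and so}\qquad U\le N/(b_0\kappa).
\end{equation}

\subsection*{Step 2: Identities for the forces}
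In this step let $N\ge2$. The force on the $j$-th particle is
$$F_j(t):=-\partial_jV(t)=\sum_{l\ne j}\bigl(\cot(t_j-t_l)+\cot(t_j+t_l)\bigr)+p\cot t_j-q\tan t_j.$$
It satisfies $F_j(\theta)=0$ and the integration by parts formula
\begin{equation}\label{ibp}
\kappa\,\E[F_j(X)f(X)]=-\E\,\partial_jf(X).
\end{equation}
Place charges $m_y=1,p,q$ at the points $y=\pm t_l+n\pi$, $y=n\pi$, $y=(n+\frac12)\pi$ respectively. The
partial fraction expansion of the cotangent gives
\begin{align}
\frac{F_j-F_{j+1}}{g_j}&=-\frac2{g_j^2}+\sum_y\frac{m_y}{|t_j-y|\,|t_{j+1}-y|}
+\sum_{n\ge1}\frac4{(n\pi-g_j)(n\pi+g_j)},\label{gap}\\
-\frac{F_1}{2g_0}&=-\frac p{2g_0^2}+\sum_{y>0}\frac{m_y}{(y-t_1)(y+t_1)}.\label{wall}
\end{align}
In \eqref{gap}, $1\le j<N$, and the charges belonging to $t_j$ and $t_{j+1}$ are omitted. In
\eqref{wall}, which we regard as the case $j=0$, those belonging to $t_1$ are omitted.

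For given $j$ we number the positive terms on the right hand side by $\nu$. Each is a multiple of
$1/(\ell_\nu\ell'_\nu)$ for a pair $\ell_\nu,\ell'_\nu\in\cR$. Let $\omega_\nu$ be the value of the $\nu$-th term
at $\theta$, divided by the modulus of the negative term at $\theta$. Since the left hand sides vanish at
$\theta$, we have $\sum_\nu\omega_\nu=1$. Moreover, \eqref{ibp} with $f=1/g_j$ shows that for $0\le j<N$,
\begin{equation}\label{gapmean}
\sum_\nu\omega_\nu\,\E\frac1{(1+\eps_{\ell_\nu})(1+\eps_{\ell'_\nu})}
=\Bigl(1-\frac1{\kappa m_{g_j}}\Bigr)\E\frac1{(1+\eps_{g_j})^2}.
\end{equation}

\begin{lemma}\label{geometry}
Let $1\le j<N$ and $i\in\{j,j+1\}$. Then $h_{j\pm1}\ge ch_j$, all pairs in \eqref{gap} satisfy
$\ell_\nu(\theta)\asymp\ell'_\nu(\theta)$, and
$$h_j^{-2}\le\Gamma_i(\theta)\le\Gamma_i(\theta)+\Omega(\theta_i)\le Ch_j^{-2}.$$
Furthermore, $\Gamma_2(\theta)\ge(1+c)\Gamma_1(\theta)$ if $N\ge3$.
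\end{lemma}

\begin{proof}
We evaluate \eqref{gap} at $\theta$. The two neighboring charges give
$b_0h_j^2\le2h_{j\pm1}(h_{j\pm1}+h_j)$, so $h_{j\pm1}\ge ch_j$. The two members of a pair are thus at
least $ch_j$, and they differ by at most $2h_j$. Hence they are comparable. It follows that
$\Omega(\theta_i)$ and the terms of $\Gamma_i(\theta)$ with $l\notin\{j,j+1\}$ add up to at most $Ch_j^{-2}$.
The remaining term of $\Gamma_i(\theta)$ lies between $h_j^{-2}$ and $2\csc^2h_j$.

For the last claim put $f_l(s):=\csc^2(\theta_l-s)+\csc^2(\theta_l+s)$, which is even and convex on
$]-\theta_l,\theta_l[$. We have
$\Gamma_2(\theta)-\Gamma_1(\theta)=\sum_{l\ge3}(f_l(\theta_2)-f_l(\theta_1))$ with nonnegative summands. As
$(\csc^2)''\ge2\csc^4$, the summand $l=3$ is at least $h_1^2/(h_1+h_2)^4\ge c\,\Gamma_1(\theta)$.
\end{proof}

The next identity links the gaps near a particle with its position. Put $M:=2N+p+q-1$ and
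\begin{align*}
Q(s)&:=M^2-1-p(p+1)\csc^2s-q(q+1)\sec^2s,\\
Q_*(s)&:=M^2-(p-\tfrac12)(p-\tfrac32)\csc^2s-(q-\tfrac12)(q-\tfrac32)\sec^2s.
\end{align*}
The function $Q$ is concave on $]0,\pi/2[$, and
\begin{equation}\label{QQ}
Q_*-Q=1+(3p-\tfrac34)\csc^2+(3q-\tfrac34)\sec^2=O(\Omega).
\end{equation}

\begin{lemma}\label{sumrule}
For $1\le j\le N$ we have $Q(\theta_j)=3\Gamma_j(\theta)$ and
$$\E Q(X_j)=3\Bigl(1-\frac1\kappa\Bigr)\E\Gamma_j(X)
-\frac1\kappa\E\bigl[(p+1)\csc^2X_j+(q+1)\sec^2X_j\bigr].$$
Moreover, $\theta_1,\ldots,\theta_N$ are the zeros in $]0,\pi/2[$ of a solution of $\psi''+Q_*\psi=0$.
\end{lemma}

\begin{proof}
For $t\in A$ let $\psi(s):=\sin^{p-1/2}s\,\cos^{q-1/2}s\prod_l\sin(s-t_l)\sin(s+t_l)$. The function
$\psi''/\psi$ is even, $\pi$-periodic and meromorphic. It tends to $-M^2$ for
$|\operatorname{Im}s|\to\infty$, and its principal part at $t_l$ is $2F_l/(s-t_l)$. Comparing the
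principal parts at $0,\pi/2,\pm t_l$, we get from Liouville's theorem
$$\frac{\psi''(s)}{\psi(s)}=-Q_*(s)+2\sum_lF_l\bigl(\cot(s-t_l)-\cot(s+t_l)\bigr).$$
For $t=\theta$ this is the last claim, which is the classical equation (4.24.2) of \cite{S}.

Near $t_j$ write $\psi(s)=\pm(s-t_j)e^{f(s)}$. Then $f'(t_j)=F_j$ and
$$f''(t_j)=-\tfrac13-\Gamma_j-(p-\tfrac14)\csc^2t_j-(q-\tfrac14)\sec^2t_j.$$
The constant Laurent coefficient of $\psi''/\psi$ at $t_j$ is $3f''(t_j)+F_j^2$. With \eqref{QQ} we obtain
$$Q(t_j)-3\Gamma_j=-F_j^2-2F_j\cot2t_j+2\sum_{l\ne j}F_l\bigl(\cot(t_j-t_l)-\cot(t_j+t_l)\bigr).$$
The right hand side vanishes for $t=\theta$. For $t=X$, \eqref{ibp} shows that the expectations of its
three parts are $-1/\kappa$ times those of $\Gamma_j(X)+\Omega(X_j)$, $\csc^2X_j+\sec^2X_j$ and
$2\Gamma_j(X)$.
\end{proof}

\subsection*{Step 3: The mean gaps}
The idea is as follows. If a gap has the extremal relative error $U$, then by \eqref{gapmean} its
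neighbors have almost the same error. By Lemma \ref{sumrule}, $Q$ then has the relative error $2U$
at this place. But the concavity of $Q$ only permits $(2-c)U$.

\begin{proof}[Proof of Proposition \ref{mean}]
By \eqref{crude} it suffices to show $U\le C/\kappa$, and we may assume $N\ge3$. Put
$\eta:=\kappa^{-1}+U^2$. We claim that there are $U_0,C_1>0$, depending only on $b_0$, such that
\begin{equation}\label{boot}
U\le U_0\quad\Longrightarrow\quad U\le C_1\eta.
\end{equation}
This is enough. Indeed, we may take $U_0\le1/(2C_1)$ and $\kappa_0>2C_1/U_0$. Then $U\le U_0$ implies
$U\le2C_1/\kappa<U_0$. For fixed $N,p,q$, $U$ is continuous in $\kappa$ and tends to $0$ for
$\kappa\to\infty$ by \eqref{crude}. Hence $U\le2C_1/\kappa$ for all $\kappa\ge\kappa_0$.

To prove \eqref{boot}, let $U\le U_0$ with $U_0$ small. We may assume $\eta\le U$.

\smallskip
(a) \emph{Linearization.} By \eqref{gapmean} and \eqref{jensen},
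\begin{equation}\label{lin1}
\sum_\nu\omega_\nu(e_{\ell_\nu}+e_{\ell'_\nu})=2e_{g_j}+O(\eta)\qquad(0\le j<N).
\end{equation}
The second formula in \eqref{jensen} gives $\E Q(X_i)=Q(x_i)+O(\Omega(\theta_i)/\kappa)$, and
$\Omega(\theta_i)\le C\Gamma_i(\theta)$ by Lemma \ref{geometry}. Now $\Gamma_i$ is the sum of $\ell^{-2}$ over the
forms $\ell=|t_i\pm t_l+n\pi|$ with $l\ne i$. Let $\bar e_i$ be the average of the corresponding $e_\ell$ with
the weights $\ell(\theta)^{-2}/\Gamma_i(\theta)$. Then Lemma \ref{sumrule} yields
\begin{equation}\label{lin2}
Q(x_i)/Q(\theta_i)=1-2\bar e_i+O(\eta),\qquad|\bar e_i|\le U\qquad(1\le i\le N).
\end{equation}

\smallskip
(b) \emph{The first particle.} For small $U_0$ and large $\kappa_0$, \eqref{lin2} and Lemma
\ref{geometry} show that all $Q(x_i)$ are positive and
\begin{equation}\label{growth}
\min\{Q(\theta_2),Q(x_2)\}\ge(1+c)\max\{Q(\theta_1),Q(x_1)\}.
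\end{equation}
This implies
\begin{equation}\label{order}
\max\{\theta_1,x_1\}<\min\{\theta_2,x_2\}.
\end{equation}
Indeed, if $\theta_2\le x_1<x_2$, then concavity gives $Q(x_1)\ge\min\{Q(\theta_2),Q(x_2)\}$, contrary to
\eqref{growth}. The case $x_2\le\theta_1$ is excluded in the same way. Concavity and \eqref{growth} also show
that $Q'\ge cQ(\theta_1)/h_1$ at $\theta_1$ and at $x_1$, and thus in between. So \eqref{lin2} gives
\begin{equation}\label{first}
|x_1-\theta_1|\le CUh_1.
\end{equation}

\smallskip
(c) \emph{We show that $2|\bar e_i|\le(2-c)U+C\eta$ for all $2\le i\le N-1$.} Label the two vectors
$\theta,x$ as $u,v$ such that $Q(v_i)\ge Q(u_i)$. After a reflection we may assume $Q'(u_i)\ge0$, so that
$Q$ increases on $]0,u_i]$. By the definition of $U$,
$$v_i-u_i\le(v_1-u_1)+(U+2U^2)(u_i-u_1).$$
By \eqref{order} we have $v_1<u_i$. Therefore concavity and \eqref{lin2} give
\begin{align*}
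Q(v_i)-Q(u_i)&\le Q'(u_i)(v_i-u_i)\\
&\le|Q(v_1)-Q(u_1)|+(U+2U^2)\bigl(Q(u_i)-Q(u_1)\bigr)\\
&\le(U+C\eta)Q(u_i)+UQ(u_1).
\end{align*}
As $Q(u_i)\ge Q(u_2)\ge(1+c)Q(u_1)$, the assertion follows from \eqref{lin2}.

\smallskip
(d) \emph{We show that $|\bar e_i|\ge U-C\eta$ for some $2\le i\le N-1$.} Choose $k$ and
$\sigma\in\{\pm1\}$ with $\sigma e_{g_k}=U$. After a reflection, $k<N$. The numbers
$\delta_\ell:=U-\sigma e_\ell$ are nonnegative, and \eqref{lin1} becomes
\begin{equation}\label{deficit}
\sum_\nu\omega_\nu(\delta_{\ell_\nu}+\delta_{\ell'_\nu})=2\delta_{g_j}+O(\eta)\qquad(0\le j<N).
\end{equation}
We first find $1\le j<N$ with $\delta_{g_j}\le C\eta$. If $k\ge1$, take $j=k$. If $k=0$, then \eqref{first}
gives $h_0\le Ch_1$. So $h_0\asymp h_1$ and $p\le h_0^2\,\Omega(\theta_1)\le C$ by Lemma \ref{geometry}. The
pair $(g_1,t_1+t_2)$ in \eqref{wall} therefore has the weight
$$\omega_\nu=\frac{2h_0^2}{p\,h_1(h_1+2h_0)}\ge c.$$
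Hence \eqref{deficit} for the index $0$ gives $\delta_{g_1}\le C\eta$, and we take $j=1$.

For this $j$ the sum in \eqref{deficit} is $O(\eta)$. As $N\ge3$, there is $i\in\{j,j+1\}$ with
$2\le i\le N-1$. By Lemma \ref{geometry},
$$U-\sigma\bar e_i\le\sum_\ell\frac{h_j^2}{\ell(\theta)^2}\,\delta_\ell,$$
where $\ell$ runs through the forms in $\Gamma_i$. The form $g_j$ contributes $O(\eta)$. A form
$|t_j+t_{j+1}+n\pi|$ equals $\ell_\nu+\ell'_\nu$ for the pair with $y=-n\pi/2$ in \eqref{gap}. Each other form is
a member of a pair $\nu$ in \eqref{gap}. In both cases the contribution is at most
$C\omega_\nu(\delta_{\ell_\nu}+\delta_{\ell'_\nu})$, and each $\nu$ is used at most twice. Thus
$U-\sigma\bar e_i\le C\eta$.

\smallskip
Parts (c) and (d) give $2U\le(2-c)U+C\eta$, which is \eqref{boot}.
\end{proof}

Together with Lemma \ref{moments} we now have, for all $\ell\in\cR$,
\begin{equation}\label{eps}
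\|\eps_\ell\|_{32}\le C/\sqrt\kappa,\qquad\|(1+\eps_\ell)^{-1}\|_{32}\le C.
\end{equation}

\subsection*{Step 4: The Fisher information}
From now on all derivatives refer to the variable $Z$. Its density is proportional to $e^{-W}$ with
$W(z)=\kappa V(\theta+z/\sqrt\kappa)$, and $\eps_\ell=\ell[Z]/\sqrt\kappa$. The Brascamp--Lieb inequality
(Theorem 4.1 of \cite{BL}) states that $\Var f(Z)\le\E\langle\nabla f,(W'')^{-1}\nabla f\rangle(Z)$ for
square integrable $C^1$-functions $f$. Here
$\langle v,W''(Z)v\rangle=\sum_\ell m_\ell\,\ell[v]^2(1+\eps_\ell)^{-2}$. So, if
$\partial_vf(Z)=\sum_\ell m_\ell\,\xi_\ell\,\ell[v]$ for all $v$ with random coefficients $\xi_\ell$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{BL}
\Var f(Z)\le\sum_\ell m_\ell\,\E\bigl[\xi_\ell^2(1+\eps_\ell)^2\bigr].
\end{equation}
For $w\in\R^N$ with $\|w\|_S=1$ put
$$D_w:=\partial_wW(Z),\qquad Y_w:=\langle w,S(Z-\E Z)\rangle,\qquad\cE_w:=Y_w-D_w.$$
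These variables are centered, and $\E[D_wf(Z)]=\E\,\partial_wf(Z)$. Moreover,
\begin{equation}\label{dE}
\partial_v\cE_w=\sum_\ell m_\ell\,\ell[w]\bigl(1-(1+\eps_\ell)^{-2}\bigr)\ell[v].
\end{equation}
Hence, by \eqref{BL} and \eqref{eps},
\begin{equation}\label{E2}
\E\,\cE_w^2\le\sum_\ell m_\ell\,\ell[w]^2\,\E\Bigl(1+\eps_\ell-\frac1{1+\eps_\ell}\Bigr)^2\le\frac C\kappa.
\end{equation}

\begin{proof}[Proof of Theorem \ref{fisher}]
The columns $w_1,\ldots,w_d$ of $S^{-1}L^T$ are orthonormal for $\|\cdot\|_S$. They satisfy $Lw_i=\one_i$,
and $Y:=L(Z-\E Z)$ has the coordinates $Y_{w_i}$. For smooth $\varphi$ on $\R^d$ we thus have
$\E\,\partial_i\varphi(Y)=\E[D_{w_i}\varphi(Y)]$. This means that the density $f$ of $Y$ satisfies
$\partial_i\log f(Y)=-\E[D_{w_i}\mid Y]$. By \eqref{E2},
$$\cI(Y)=\sum_{i=1}^d\E\bigl(\E[\cE_{w_i}\mid Y]\bigr)^2\le\sum_{i=1}^d\E\,\cE_{w_i}^2\le\frac{Cd}\kappa.$$
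Finally, $\cI(S^{1/2}Z)=\cI(S^{1/2}(Z-\E Z))+\|\E Z\|_S^2\le CN/\kappa$ by Proposition \ref{mean}.
\end{proof}

\subsection*{Step 5: The zeros in the bulk}
A \emph{bulk sequence} is a sequence of parameters $N$ and $p,q\ge b_0$ together with indices $j$ such
that $\min\{j,N-j\}\to\infty$.

\begin{lemma}\label{bulk}
Along each bulk sequence, $h_{j+n}/h_j\to1$ for all $n\in\Z$, and $h_j^2S_{jj}\to\pi^2/3$.
\end{lemma}

\begin{proof}
By Lemmas \ref{geometry} and \ref{sumrule}, $Q(\theta_l)\asymp h_l^{-2}$ for $1\le l<N$, and $Q$ is positive
and concave on $[\theta_1,\theta_N]$. The numbers $r_-:=(\theta_j-\theta_1)/h_j$ and
$r_+:=(\theta_N-\theta_j)/h_j$ are at least $c$. For $j\le l<N$, concavity gives
$Q(\theta_l)\le(1+r_+/r_-)Q(\theta_j)$, and hence $h_l\ge ch_j(1+r_+)^{-1/2}$. Summation over $l$ yields
$r_+(1+r_+)^{1/2}\ge c(N-j)$. So $r_+\to\infty$, and likewise $r_-\to\infty$. Positivity and concavity now
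force
$$Q(\theta_j+sh_j)/Q(\theta_j)\to1\qquad\text{locally uniformly in }s\in\R.$$
The same holds with $\sin$ or $\cos$ in place of $Q$. In particular,
$Q(\theta_j+h_j)-2Q(\theta_j)+Q(\theta_j-h_j)=o(h_j^{-2})$. As
$-Q''\ge2p^2\csc^4+2q^2\sec^4\ge\Omega^2$, we conclude that $h_j^2\,\Omega(\theta_j+sh_j)\to0$ locally
uniformly. By \eqref{QQ}, also $Q_*(\theta_j+sh_j)/Q(\theta_j)\to1$ locally uniformly. Sturm's comparison
theorem for $\psi''+Q_*\psi=0$ then gives $h_{j+n}\sqrt{Q(\theta_j)}\to\pi$ for each $n$. Since
$S_{jj}=Q(\theta_j)/3+\Omega(\theta_j)$, both claims follow.
\end{proof}

We rephrase this in terms of the isometry
$$B:(\R^N,\|\cdot\|_S)\to l^2(\cR),\qquad Bv:=\bigl(\sqrt{m_\ell}\,\ell[v]\bigr)_{\ell\in\cR}.$$
Let $\cP$ be the set of pairs $(i,k)$ of integers with $i<k$. For $f:\Z\to\R$ put
$\nabla f(i,k):=(f(k)-f(i))/(k-i)$. Along a bulk sequence we identify $(i,k)$, for large $N$, with the
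form $t_{j+k}-t_{j+i}$. We say that vectors $\varphi^N\in l^2(\cR)$ tend \emph{strongly} to
$\varphi\in l^2(\cP)$ if the entries at each pair converge and $\|\varphi^N\|\to\|\varphi\|$. The mass of
$\varphi^N$ outside a large finite set of pairs is then eventually small. Hence strong convergence is
preserved by linear combinations, and it implies
\begin{equation}\label{cubes}
\sum_{\ell\in\cR}m_\ell^{-1/2}(\varphi^N_\ell)^3\longrightarrow\sum_{\rho\in\cP}\varphi_\rho^3.
\end{equation}
As $\|\nabla\one_n\|^2=\pi^2/3$, Lemma \ref{bulk} shows that
\begin{equation}\label{strong}
B(h_j\one_{j+n})\longrightarrow\nabla\one_n\quad\text{strongly}\qquad(n\in\Z).
\end{equation}

\subsection*{Step 6: Skewness}
For $1\le j<N$ let $w^j:=(\one_{j+1}-\one_j)/\|\one_{j+1}-\one_j\|_S$ and $Y_j:=Y_{w^j}$.

\begin{lemma}\label{skew}
We have $\|Y_j\|_8\le C$. There is $K=K(b_0)$ such that $\E Y_j^3\ge c/\sqrt\kappa$ for $K\le j\le N-K$ and
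$\kappa\ge\kappa_0$.
\end{lemma}

\begin{proof}
Write $w,Y,D,\cE$ for $w^j,Y_j,D_{w^j},\cE_{w^j}$. By \eqref{gap},
$$D=\frac{2\sqrt\kappa}{h_j\|\one_{j+1}-\one_j\|_S}\sum_\nu\omega_\nu
\Bigl(\frac{1+\eps_{g_j}}{(1+\eps_{\ell_\nu})(1+\eps_{\ell'_\nu})}-\frac1{1+\eps_{g_j}}\Bigr),$$
where $h_j\|\one_{j+1}-\one_j\|_S\ge2$. The linear part of $D$ at $Z=0$ is $\langle w,SZ\rangle$. Thus
\eqref{eps} and $\sum_\nu\omega_\nu=1$ give $\|\langle w,SZ\rangle\|_8\le C$ and
$\|D-\langle w,SZ\rangle\|_4\le C/\sqrt\kappa$. Hence $\|Y\|_8\le C$ and $\|\cE\|_4\le C/\sqrt\kappa$. By
\eqref{dE}, also $\|\partial_w\cE\|_2\le C/\sqrt\kappa$.

As $\partial_wY=1$, we have $\E[DY^2]=2\E Y=0$ and $\partial_wD=1-\partial_w\cE$. Two further integrations by
parts give
\begin{align*}
\E Y^3&=\E[\cE Y^2]=\E[\cE D^2]+O(1/\kappa)\\
&=\E[D\,\partial_w\cE]+\E[\cE(1-\partial_w\cE)]+O(1/\kappa)=\E\,\partial_w^2\cE+O(1/\kappa).
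\end{align*}
Here $\partial_w^2\cE=2\kappa^{-1/2}\sum_\ell m_\ell\,\ell[w]^3(1+\eps_\ell)^{-3}$ and
$\sum_\ell m_\ell|\ell[w]|^3\le C$. Therefore
$$\E Y^3=\frac{2\tau_j}{\sqrt\kappa}+O(1/\kappa)\qquad\text{with}\qquad\tau_j:=\sum_\ell m_\ell\,\ell[w]^3.$$
Let $f:=\one_1-\one_0$ on $\Z$. By \eqref{cubes} and \eqref{strong}, $\tau_j$ tends to
$\|\nabla f\|^{-3}\sum_\rho\nabla f(\rho)^3$ along each bulk sequence, and
$$\sum_{\rho\in\cP}\nabla f(\rho)^3=8-2\sum_{n\ge1}n^{-3}+2\sum_{n\ge2}n^{-3}=6.$$
So there is $K$ with $\tau_j\ge c$ for $K\le j\le N-K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Let $N$ be so large that $\{K,\ldots,N-K\}$ has at least $N/2$ elements, and let $J$ be a subset. With
$H_3(y):=y^3-3y$ put
$$\Psi(z):=\sum_{j\in J}H_3\bigl(\langle w^j,S(z-\E Z)\rangle\bigr),\qquad
\xi:=S^{-1}\nabla\Psi(Z)=\sum_{j\in J}H_3'(Y_j)w^j.$$
For each $\ell$ there are at most four indices $j$ with $\ell[w^j]\ne0$. So for all real $s_j$,
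\begin{equation}\label{local}
\ell\Bigl[\sum_js_jw^j\Bigr]^2\le4\sum_js_j^2\,\ell[w^j]^2,\qquad
\Bigl\|\sum_js_jw^j\Bigr\|_S^2\le4\sum_js_j^2.
\end{equation}
Lemma \ref{skew}, \eqref{eps}, and \eqref{BL} with $\xi_\ell=\ell[\xi]$ now give
\begin{equation}\label{Psi}
\E\Psi(Z)\ge c|J|/\sqrt\kappa,\qquad\E\|\xi\|_S^2\le C|J|,\qquad\Var\Psi(Z)\le C|J|.
\end{equation}

(1) Take $|J|=\lceil d/2\rceil$. Choose $L$ such that the span of the columns of $S^{-1}L^T$ contains the
$w^j$ with $j\in J$. Let $Y=L(Z-\E Z)$ have the density $f$. Then $\Psi(Z)=\varphi(Y)$, where $\varphi$ is a sum
of functions $H_3(\langle u,\cdot\rangle)$ with unit vectors $u\in\R^d$, and $|\nabla\varphi(Y)|=\|\xi\|_S$. As
$\langle y,\nabla\varphi(y)\rangle-\Delta\varphi(y)=3\varphi(y)$, we get
$$3\,\E\Psi(Z)=\E\langle\nabla\varphi(Y),Y+\nabla\log f(Y)\rangle\le\bigl(\cI(Y)\,\E\|\xi\|_S^2\bigr)^{1/2}.$$
By \eqref{Psi}, $\cI(Y)\ge cd/\kappa$.

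(2) Take $|J|\ge N/2$. Suppose that along a subsequence there are Gaussian vectors $G'$ with
$\dtv(Z,G')\le1-\delta$ for a fixed $\delta>0$. Let $\|w\|_S=1$. By Theorem \ref{fisher} with $d=1$, the normal
variable $\langle w,S(G'-\E Z)\rangle$ has distance at most $1-\delta/2$ from $N(0,1)$ for large $\kappa$. So its
mean and variance are bounded in terms of $\delta$. As $w$ is arbitrary,
$$\|\E G'-\E Z\|_S\le C_\delta,\qquad\Cov(G')\le C_\delta S^{-1}.$$
Let $\mu_j$ and $\sigma_j^2$ be this mean and variance for $w=w^j$. By \eqref{local},
$\sum_j|\mu_j|\le C_\delta\sqrt N$. Therefore
$$|\E\Psi(G')|=\Bigl|\sum_{j\in J}\bigl(\mu_j^3+3\mu_j(\sigma_j^2-1)\bigr)\Bigr|\le C_\delta\sqrt N=o(N/\sqrt\kappa).$$
The Gaussian Poincar\'e inequality and \eqref{local} give $\Var\Psi(G')\le C_\delta N$. We apply
\eqref{Psi} and Chebyshev's inequality to the set $\{\Psi>\frac12\E\Psi(Z)\}$ and get
$\dtv(Z,G')\ge1-C_\delta\kappa/N\to1$, a contradiction.
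\end{proof}

\subsection*{Step 7: The cubic term}
It remains to study the range $N\asymp\kappa$. By \eqref{V}, the relevant variable is
$$T:=\frac13\sum_\ell m_\ell\,\ell[G]^3.$$
The covariance matrix $\Pi:=BS^{-1}B^T$ of $BG$ is the orthogonal projection onto the range of $B$. It
is an analogue of the transfer current matrix of an electrical network; see \cite{BP}. We have
\begin{equation}\label{Pi}
\sum_{\ell'}\Pi_{\ell\ell'}^2=\Pi_{\ell\ell}\le1,\qquad\sum_\ell\Pi_{\ell\ell}=N,\qquad
\Var\sum_\ell s_\ell\,\ell[G]\le\sum_\ell\frac{s_\ell^2}{m_\ell}
\end{equation}
for real $s_\ell$. For $n\ge1$ and $u\in\,]0,1[$ put
$$a_n(u):=\frac{e^{2\pi\ii nu}-1}n,\qquad\lambda(u):=\sum_{n\ge1}|a_n(u)|^2=2\pi^2u(1-u).$$
For $\rho=(k,k+n)$ and $\rho'=(k',k'+n')$ in $\cP$ let
$$\Pi^\infty_{\rho\rho'}:=\int_0^1\frac{a_n(u)\overline{a_{n'}(u)}}{\lambda(u)}\,e^{2\pi\ii(k-k')u}\,du.$$
The diagonal entries $\varrho_n:=\int_0^1|a_n|^2/\lambda\,du$ satisfy $\sum_{n\ge1}\varrho_n=1$.

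\begin{lemma}\label{columns}
Let $\rho'\in\cP$. Along each bulk sequence, the column $\Pi_{\cdot\rho'}$ tends strongly to
$\Pi^\infty_{\cdot\rho'}$.
\end{lemma}

\begin{proof}
The column has the form $Bv$ and norm at most $1$. By Lemma \ref{bulk}, each subsequence has a further
subsequence along which its entries converge to those of $\nabla f\in l^2(\cP)$ for some $f:\Z\to\R$. We
have $\langle\Pi_{\cdot\rho'},Bw\rangle=(Bw)_{\rho'}$ for all $w$. By \eqref{strong}, this yields
\begin{equation}\label{weak}
\langle\nabla f,\nabla\one_l\rangle=\nabla\one_l(\rho')\qquad(l\in\Z).
\end{equation}
The increments of $f$ are square summable. So there is a function $\phi$ with $a_1\phi\in L^2(0,1)$ and
$f(k+1)-f(k)=\int_0^1a_1\phi\,e^{2\pi\ii ku}du$. Summing up, we get
$\nabla f(k,k+n)=\int_0^1a_n\phi\,e^{2\pi\ii ku}du$ and $\|\nabla f\|^2=\int_0^1\lambda|\phi|^2du$. Equation
\eqref{weak} says that $\lambda\phi$ and $\overline{a_{n'}}\,e^{-2\pi\ii k'u}$ have the same Fourier coefficients.
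Hence $\nabla f=\Pi^\infty_{\cdot\rho'}$ and $\|\nabla f\|^2=\varrho_{n'}$. Finally,
$\|\Pi_{\cdot\rho'}\|^2=\Pi_{\rho'\rho'}\to\varrho_{n'}$.
\end{proof}

\begin{proposition}\label{cubic}
For $N\to\infty$ and arbitrary $p,q\ge b_0$ depending on $N$, $T/\sqrt N$ tends in distribution to
$N\bigl(0,\frac23(10-\pi^2)\bigr)$.
\end{proposition}

\begin{proof}
We have $\E T=0$, and by Wick's formula
\begin{equation}\label{wick}
\Var T=\frac23\sum_{\ell,\ell'}\frac{\Pi_{\ell\ell'}^3}{\sqrt{m_\ell m_{\ell'}}}+\Var T_1,\qquad
T_1:=\sum_\ell\Pi_{\ell\ell}\,\ell[G].
\end{equation}
We shall use that a bounded quantity which tends to $0$ along every bulk sequence also tends to $0$ on
average over $j$. For fixed $K$ let $\cR_K$ consist of the forms $t_{j+n}-t_j$ with $n\le K$. By Lemma
\ref{columns}, \eqref{Pi} and $\sum_n\varrho_n=1$,
\begin{equation}\label{tight}
\frac1N\sum_{\ell\notin\cR_K}\Pi_{\ell\ell}\longrightarrow\sum_{n>K}\varrho_n,
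\end{equation}
which is small for large $K$.

\smallskip
(a) \emph{We show that $\Var T_1=o(N)$.} Let $\Xi_n$ be the sum of $\ell[G]$ over the forms
$\ell=t_{j+n}-t_j$, $1\le j\le N-n$. By \eqref{Pi}, \eqref{tight} and Lemma \ref{columns},
$$\limsup_{N\to\infty}\frac1N\Var\Bigl(T_1-\sum_{n\le K}\varrho_n\Xi_n\Bigr)\le C\sum_{n>K}\varrho_n.$$
So it suffices to show $\Var\Xi_n=o(N)$ for each $n$. We can write $\Xi_n=\sum_{i=1}^{N-1}s_i\,g_i[G]$, where
$s_i\in[0,n]$ is the sum of $h_i/(\theta_{j+n}-\theta_j)$ over the admissible $j$ with $j\le i<j+n$. By Lemma
\ref{bulk}, $s_i\to1$ in the bulk. Hence $\Var(\Xi_n-\Xi_1)=o(N)$ by \eqref{Pi}. On the other hand, \eqref{Pi}
gives $\Var(\frac1K\sum_{n\le K}\Xi_n)\le N/K$. Thus $\limsup\frac1N\Var\Xi_1\le1/K$ for all $K$, and the
assertion follows.

\smallskip
(b) \emph{The double sum.} The contribution of a fixed $\ell$ to the double sum in \eqref{wick} is
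$O(\Pi_{\ell\ell})$. By \eqref{tight}, Lemma \ref{columns} and \eqref{cubes}, this sum divided by $N$ tends to
$$\Theta:=\sum_{n,n'\ge1}\sum_{k\in\Z}\bigl(\Pi^\infty_{(k,k+n),(0,n')}\bigr)^3
=\int_0^1\!\!\int_0^1\frac{\bigl|\sum_na_n(u_1)a_n(u_2)a_n(u_3)\bigr|^2}
{\lambda(u_1)\lambda(u_2)\lambda(u_3)}\,du_1du_2.$$
Here $u_3\in[0,1[$ is determined by $u_1+u_2+u_3\in\Z$. For the second equality we have used the
convolution theorem for the sum over $k$, and then dominated convergence, as
$\sum_n\prod_i|a_n(u_i)|/\sqrt{\lambda(u_i)}\le1$.

By the symmetry $u_i\mapsto1-u_i$, the integral is twice that over the triangle $\triangle$ where
$u_1+u_2+u_3=1$. We have $\prod_ia_n(u_i)=2\ii n^{-3}\sum_i\sin2\pi nu_i$ and
$$\sum_{n\ge1}\frac{\sin2\pi nu}{n^3}=\frac{\pi^3}3(u-3u^2+2u^3)\qquad(0\le u\le1).$$
On $\triangle$ this gives $\sum_n\prod_ia_n(u_i)=4\pi^3\ii\,u_1u_2u_3$. With $s_i:=1-u_i$, so that
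$s_1+s_2+s_3=2$, we arrive at
$$\Theta=4\int_\triangle\prod_{i=1}^3\Bigl(\frac1{s_i}-1\Bigr)du_1du_2
=4\int_\triangle\Bigl(\sum_i\frac1{s_i}-\frac12\sum_{i<k}\frac1{s_is_k}-1\Bigr)du_1du_2.$$
The integrals of $1/s_i$, $1/(s_is_k)$ and $1$ over $\triangle$ are $1$, $\pi^2/6$ and $1/2$. Hence
$\Theta=10-\pi^2$, and $\frac1N\Var T\to\frac23(10-\pi^2)$.

\smallskip
(c) \emph{Asymptotic normality.} The second order Poincar\'e inequality of Chatterjee (Theorem 2.2 of
\cite{C}) contains the following statement. If $f$ is a nonconstant polynomial of a standard Gaussian
vector, then
$$\dtv\bigl(f,N(\E f,\Var f)\bigr)\le\frac{2\sqrt5}{\Var f}
\bigl(\E|\nabla f|^4\bigr)^{1/4}\bigl(\E\|f''\|_{\mathrm{op}}^4\bigr)^{1/4}.$$
We regard $T$ as a function $f$ of $S^{1/2}G$. Then $|\nabla f|^2\le\sum_\ell m_\ell\,\ell[G]^4$ and
$\|f''\|_{\mathrm{op}}\le2R$, where $R:=\sup_\ell|\ell[G]|=\max_{0\le j\le N}|g_j[G]|$. As
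$\Var\ell[G]=\Pi_{\ell\ell}/m_\ell\le C$, \eqref{Pi} gives
\begin{equation}\label{gauss}
\|R\|_4\le C\sqrt{\log(N+1)},\qquad\Bigl\|\sum_\ell m_\ell|\ell[G]|^k\Bigr\|_2\le CN\quad(k=4,5,6).
\end{equation}
So the distance above is $O(\sqrt{\log N/N})$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
It suffices to consider sequences of parameters with $\kappa\to\infty$ and $N/\kappa\to r\in[0,\infty]$. The
case $r=0$ follows from Theorem \ref{fisher} and \eqref{lsi}, and the case $r=\infty$ from Theorem
\ref{optimal}(2).

Let $0<r<\infty$ and $s^2:=\frac23(10-\pi^2)r$ with $s>0$. Let $\Lambda$ be the density of the law of $Z$ with
respect to that of $G$, evaluated at $G$. By \eqref{gauss}, the probability of the event
$\{R\le\sqrt\kappa/2\}$ tends to $1$. On this event $\theta+G/\sqrt\kappa\in A$, and \eqref{V} gives
$$\log\Lambda=\mathrm{const}+\frac T{\sqrt\kappa}-\frac1{4\kappa}\sum_\ell m_\ell\,\ell[G]^4
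+O\Bigl(\kappa^{-3/2}\sum_\ell m_\ell|\ell[G]|^5\Bigr).$$
The last term tends to $0$ in probability by \eqref{gauss}. By the Gaussian Poincar\'e inequality, the
quartic term has variance at most $\kappa^{-2}\,\E\sum_\ell m_\ell\,\ell[G]^6\le CN/\kappa^2\to0$. By Proposition
\ref{cubic} there are thus numbers $\gamma_N>0$ such that $\Lambda/\gamma_N$ tends in distribution to
$e^{s\zeta-s^2/2}$ with $\zeta\sim N(0,1)$.

Theorem \ref{fisher} and \eqref{lsi} show that $\E[\Lambda\log\Lambda]=H(S^{1/2}Z)$ is bounded. So the variables
$\Lambda$ are uniformly integrable. As $\E\Lambda=1=\E e^{s\zeta-s^2/2}$, the only possible limit point of
$\gamma_N$ in $[0,\infty]$ is $1$. Consequently,
$$\dtv(Z,G)=\frac12\E|\Lambda-1|\longrightarrow\frac12\E\bigl|e^{s\zeta-s^2/2}-1\bigr|
=\erf\frac s{2\sqrt2}=\erf\sqrt{\frac{(10-\pi^2)\,r}{12}}.$$
This proves the theorem.
\end{proof}

\end{document}
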